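\documentclass[12pt,a4paper]{article}
\usepackage[a4paper,portrait]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\dR}{\mathbb{R}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\te}{\theta}
\newcommand{\hte}{\widehat{\theta}}
\newcommand{\hphi}{\widehat{\varphi}}
\newcommand{\re}{\operatorname{Re}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\title{Estimation of the density of random shifts:\\ a short proof of the rates of convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\small
\begin{abstract}
Given noisy samples of randomly shifted curves, Castillo and Loubes (2009) estimate the density of the shifts by applying a kernel estimator to estimated shifts, and they bound its pointwise risk over H\"older classes. We give a short proof of their theorem. It rests on one elementary inequality, a first order Taylor bound whose constant is integrable in the base point. Applied to the kernel this inequality controls the bias, and applied to its square it controls the variance. The proof uses two conditional moments of the errors and two derivatives of the kernel, and it covers every positive smoothness. As a complement, we check the moment condition for the semiparametric shift estimator by a symmetry argument, which removes the logarithm from the rates.
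\end{abstract}
\noindent\textbf{Keywords}: Random shifts, Kernel density estimation, Plug-in estimators, Semiparametric statistics.\\
\textbf{Subject Class. MSC}: 62G05, 62G07, 62G20.
}

\section{Introduction}

The problem is to recover the density $\varphi$ of unobserved i.i.d.\ shifts $\te_1,\dots,\te_{J_n}$, with values in $\Theta=[-\tau_0,\tau_0]$, from the data
\begin{equation}\label{model}
Y_{ij}=f^{[j]}(t_i-\te_j)+\sigma\varepsilon_{ij},\qquad t_i=i/n,\quad i=1,\dots,n,\quad j=1,\dots,J_n .
\end{equation}
The functions $f^{[j]}$ are unknown, and the $\varepsilon_{ij}$ are i.i.d.\ $\mathcal N(0,1)$ and independent of the shifts. Castillo and Loubes \cite{CL} compute an estimator $\hte_j$ from the $j$th curve alone, and then set
\begin{equation}\label{kde}
\hphi(x)=\frac1{J_nh}\sum_{j=1}^{J_n}K\Big(\frac{x-\hte_j}{h}\Big).
\end{equation}

Write $\Delta_j=\hte_j-\te_j$, and let $\bP_u$ and $\bE_u$ refer to the conditional law given $\te_j=u$. The main result of \cite{CL}, Theorem 3.3 there, makes two assumptions on the errors, both uniform in $j$ and $u\in\Theta$. For some positive constants $c_1,c_2,c_3$, for each $\kappa>0$ and for $n$ large enough,
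\begin{align}
\bP_u\big(|\Delta_j|>\kappa\sqrt{\log n/n}\,\big)&\leq c_1n^{-c_2\kappa^2},\tag{D}\\
|\bE_u\Delta_j|&\leq c_3\log n/n.\tag{B}
\end{align}
The estimators of \cite{CL} lie in $\Theta$. Whenever we assume (D) and (B), we let the $\hte_j$ range over any fixed bounded set; Remark \ref{rem:bounded} shows that some such convention is necessary. The conclusion is that, for a H\"older density of smoothness $\beta>1$ and a smooth kernel, the pointwise quadratic risk of $\hphi$ is
\begin{equation}\label{rates}
\begin{cases}
O\big(J_n^{-\frac{2\beta}{2\beta+1}}\big)&\text{if } J_n\leq(n/\log n)^{\frac{2\beta+1}{\beta+2}},\\[4pt]
O\big((n/\log n)^{-\frac{2\beta}{\beta+2}}\big)&\text{if } J_n\geq(n/\log n)^{\frac{2\beta+1}{\beta+2}}.
\end{cases}
\end{equation}

The difficulty is that $\Delta_j$ depends on $\te_j$, so the law of $\hte_j$ is not a convolution. The proof in \cite{CL} expands the kernel and bounds the Taylor remainder by a supremum norm. This loses a factor $1/h$, which is recovered by taking the order of the expansion large. The higher order terms are split over a deviation event and its complement, and the variance needs a computation of its own.

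The same loss appears in later work. Okui and Yanagi \cite[Section 3.1]{OY}, who study the limit law of \eqref{kde} for panel data, overcome it with an expansion of infinite order and moments of all orders. Chakraborty and Dunson \cite{CD} carry a third order remainder in their bound on the $L^2$ risk with estimated factor scores. Other analyses use more structure: smoothness conditions on the noise in \cite{JW}, which concerns distribution functions, and the binomial law in \cite{LBK}.

Our approach avoids the loss. For a compactly supported $\mathcal C^2$ function $G$,
\begin{equation}\label{key}
|G(y+v)-G(y)-vG'(y)|\leq C_G\,\frac{v^2}{1+y^2}\qquad\text{for all } y,v\in\dR .
\end{equation}
The right-hand side is a product, so one can average over the error $v$ and then integrate over the position $y$, whatever their dependence. The choices $G=K$ and $G=K^2$ give the theorem, with no higher order term and no exceptional event. Dominating the small increments of a kernel by an integrable envelope is a familiar device, see for instance Hansen \cite{Ha}. What matters here is that \eqref{key} holds for increments of every size.

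The paper is organized as follows. Section \ref{sec:shift} recalls the shift estimator of \cite{CL} and states two bounds on its error. Section \ref{sec:dens} contains the theorem and its complete proof, which uses nothing from Section \ref{sec:shift}, followed by the application to this estimator. The bounds of Section \ref{sec:shift} are proved in Section \ref{sec:app}. No result of \cite{CL} is used anywhere.

\section{Semiparametric estimation of the shifts}\label{sec:shift}

Here we consider a single curve, omit the index $j$, and rescale the data so that $\sigma=1$.

\subsection{The estimator in the translation model}

\paragraph{Assumptions on the model.} As in \cite{CL}, for fixed positive $\rho$ and $C_0$,
\begin{align*}
(A1)\quad&0<\tau_0<1/4,\\
(A2)\quad&f(t)=\sqrt2\sum_{k\geq1}f_k\cos(2\pi kt),\qquad f_1^2\geq\rho,\qquad\sum_{k\geq1}(2\pi k)^4f_k^2\leq C_0 .
\end{align*}

\paragraph{Definition of the estimator.} Fix $\tau_1\in[\tau_0,1/4)$, and let $\hte$ be a measurable maximizer over $[-\tau_1,\tau_1]$ of
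\begin{equation}\label{crit}
\Lambda(\tau)=\sum_{1\leq k<n/2}w_k\Big(\frac1n\sum_{i=1}^n\cos(2\pi k(t_i-\tau))Y_i\Big)^2,
\end{equation}
where the weights, which may depend on $n$, satisfy
\[
(W)\quad w_1=1,\qquad0\leq w_k\leq1,\qquad\sum_kw_k(2\pi k)^4\leq D_1n .
\]
For $\tau_1=\tau_0$ this is the estimator of \cite{CL}, a discrete version of that of Dalalyan, Golubev and Tsybakov \cite{DGT}. The restriction to $k<n/2$ is not written in \cite{CL}, but the independence of the empirical Fourier coefficients, which is used there, requires it. We do not need their conditions (C2) and (T) on the weights, nor their additional bound on $\sum k^2|f_k|$.

\subsection{Behavior of the estimation error}

In both lemmas, (A1), (A2) and (W) hold, $n\geq32$, $u\in\Theta$, and $C$ depends only on $\tau_1,\rho,C_0$ and $D_1$.

\begin{lem}[Moments]\label{lem:mom}
For $2\leq p\leq n^{1/5}$, we have $(\bE_u|\Delta|^p)^{1/p}\leq C\sqrt{p/n}$.
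\end{lem}

\begin{lem}[Bias]\label{lem:bias}
We have $(\tau_1-|u|)\,|\bE_u\Delta|\leq C/n$.
\end{lem}

Lemma \ref{lem:mom} and Markov's inequality with $p=\kappa^2\log n/(eC)^2$ give (D). Lemma \ref{lem:bias} gives (B) when $\tau_1>\tau_0$.

\begin{rem}\label{rem:edge}
When $\tau_1=\tau_0$, the bound (B), which is the subject of \cite[Lemma 2.5]{CL}, cannot be uniform up to the endpoints of $\Theta$. Suppose it were. Put $X=\tau_0-\hte\geq0$, $u=\tau_0$ and $u'=\tau_0-n^{-1/2}$. The Gaussian likelihood ratio $R=d\bP_{u'}/d\bP_u$ satisfies $\bE_uR^4\leq\exp(6\|f'\|_\infty^2)$. By H\"older's inequality, (B) at $u$ and Lemma \ref{lem:mom},
\[
\bE_{u'}X\leq(\bE_uX)^{1/2}(\bE_uX^2)^{1/4}(\bE_uR^4)^{1/4}=o(n^{-1/2}),
\]
whereas (B) at $u'$ gives $\bE_{u'}X\sim n^{-1/2}$. The weight $\varphi(u)$ in condition (M) below allows us to cover this case as well.
\end{rem}

\section{Nonparametric estimation of the density $\varphi$}\label{sec:dens}

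\subsection{Rate of convergence of the kernel estimator}

Let $\beta>0$ and let $\ell$ be the largest integer strictly smaller than $\beta$. The class $H_M(\beta,L)$ consists of the densities on $\dR$ that are supported in $\Theta$, bounded by $M$, and satisfy $|\varphi^{(\ell)}(x)-\varphi^{(\ell)}(x')|\leq L|x-x'|^{\beta-\ell}$ for all $x,x'$. A kernel is of order $\ell$ if $\int K=1$ and $\int y^mK(y)\,dy=0$ for $1\leq m\leq\ell$. In this subsection, $\hte_j$ is an arbitrary measurable function of the $j$th curve, so the $\hte_j$ are independent.

\begin{thm}[Pointwise risk]\label{thm:main}
Let $\beta>0$, and let $K$ be a compactly supported $\mathcal C^2$ kernel of order $\ell$. Given $0<\delta\leq1$, take
\begin{equation}\label{bw}
h=\max\big\{J_n^{-1/(2\beta+1)},\ \delta^{1/(\beta+2)}\big\}.
\end{equation}
\begin{enumerate}
\item[(i)] Suppose that $\varphi\in H_M(\beta,L)$ and that, for all $j$ and all $u\in\Theta$,
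\begin{equation}
\varphi(u)\,\big\{|\bE_u\Delta_j|+\bE_u\Delta_j^2\big\}\leq A\delta.\tag{M}
\end{equation}
Then $\bE[\hphi(x)-\varphi(x)]^2\leq Ch^{2\beta}$ for every $x\in\dR$, where $C$ depends only on $A,\beta,L,M$ and $K$.
\item[(ii)] Under {\rm(D)} and {\rm(B)}, with $\delta=\log n/n$, the maximal risk
\[
\sup_{x\in\Theta}\ \sup_{\varphi\in H_M(\beta,L)}\bE[\hphi(x)-\varphi(x)]^2
\]
is bounded as in \eqref{rates}.
\end{enumerate}
\end{thm}

Part (ii) is the theorem of Castillo and Loubes, extended from $\beta>1$ to $\beta>0$ and from smooth kernels to $\mathcal C^2$ kernels.

\begin{proof}
We first prove \eqref{key}. Let $G$ be supported in $[-a,a]$, with $a\geq1$. If $|y|\leq2a$, Taylor's bound $\|G''\|_\infty v^2/2$ is enough. If $|y|>2a$, the left-hand side equals $|G(y+v)|$, which vanishes unless $|v|\geq|y|/2$. It is therefore at most $4\|G\|_\infty v^2/y^2\leq8\|G\|_\infty v^2/(1+y^2)$.

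Apply \eqref{key} with $y=(x-u)/h$ and $v=-\Delta_j/h$, take $\bE_u$, and multiply by $\varphi(u)$. By (M),
\[
\varphi(u)\,\Big|\bE_u\,G\Big(\frac{x-\hte_j}h\Big)-G(y)\Big|\leq\frac{A\delta}{h}\,|G'(y)|+\frac{A\delta}{h^2}\,\frac{C_G}{1+y^2}.
\]
Integrate with respect to $du/h$. Since $h\leq1$ and $\delta\leq h^{\beta+2}$, we obtain
\begin{equation}\label{transfer}
\Big|\frac1h\,\bE\,G\Big(\frac{x-\hte_j}h\Big)-\int G(y)\varphi(x-hy)\,dy\Big|\leq A\Big(\int|G'|+\pi C_G\Big)h^\beta .
\end{equation}

For the bias, take $G=K$. As in the classical case \cite[Section 1.2]{Ts}, $\varphi(x-hy)$ is within $L|hy|^\beta$ of its Taylor polynomial of degree $\ell$ at $x$, and this polynomial integrates to $\varphi(x)$ against $K$. Averaging \eqref{transfer} over $j$ thus gives $|\bE\hphi(x)-\varphi(x)|\leq Ch^\beta$.

For the variance, take $G=K^2$. By independence, \eqref{transfer} and \eqref{bw},
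\[
\operatorname{Var}\hphi(x)\leq\frac1{J_n^2h^2}\sum_{j=1}^{J_n}\bE\,K^2\Big(\frac{x-\hte_j}h\Big)\leq\frac{M\int K^2+Ch^\beta}{J_nh}\leq C'h^{2\beta}.
\]
This proves (i).

For (ii), let $b$ be a bound on the $|\Delta_j|$. Condition (D) with $\kappa^2=1/c_2$ gives $\bE_u\Delta_j^2\leq\kappa^2\log n/n+c_1b^2/n$ for large $n$. Together with (B) and $\varphi\leq M$, this is (M) with $\delta=\log n/n$ and a constant $A$ independent of $n$ and $\varphi$. The two cases of \eqref{rates} are the two values of $h^{2\beta}$.
\end{proof}

\begin{rem}\label{rem:bounded}
Boundedness of the estimators serves only to pass from (D) to a second moment. It can be dropped if (D) holds for all $\kappa$ simultaneously, by integrating the tail. Without any such control, statement (ii) would be false. To see this, take the estimators of Section \ref{sec:shift} with $\tau_1>\tau_0$, and add to $\hte_j$ the term
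\[
n^{-1/2}\big(1-p_n^{-1}\one\{N_j>\log n\}\big),
\]
where $N_j=n^{-1/2}\sum_iY_{ij}$ and $p_n=\bP(\mathcal N(0,1)>\log n)$. Under $\bP_u$, the variable $N_j$ is Gaussian with variance $1$ and, by \eqref{tail} below, with mean $O(1/n)$. Hence $\bP_u(N_j>\log n)=p_n\{1+O(\log n/n)\}$. As $p_n$ decreases faster than every power of $n$, both (D) and (B) persist, with other constants. However, $\bE\hphi$ is translated by $n^{-1/2}$, up to an error $O(p_n/h)$, so the bias becomes $-n^{-1/2}\varphi'(x)+O(n^{-1}+h^\beta)$ when $\beta>2$. This contradicts the second rate in \eqref{rates}.
\end{rem}

\subsection{Application to the semiparametric estimators}

For the estimators of Section \ref{sec:shift}, no assumption on the errors remains and the logarithm disappears.

\begin{cor}\label{cor}
Assume {\rm(A1)}, {\rm(W)} and $n\geq32$, and let every $f^{[j]}$ satisfy {\rm(A2)}. Let $\hte_j$ maximize \eqref{crit} over $[-\tau_1,\tau_1]$, where $\tau_1=\tau_0$ is allowed. Let $\beta\geq1$, and take $K$ and $h$ as in Theorem \ref{thm:main} with $\delta=1/n$. Then
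\[
\sup_{x\in\dR}\ \sup_{\varphi\in H_M(\beta,L)}\bE[\hphi(x)-\varphi(x)]^2\leq C\max\Big\{J_n^{-\frac{2\beta}{2\beta+1}},\ n^{-\frac{2\beta}{\beta+2}}\Big\}.
\]
\end{cor}

\begin{proof}
The density and its first $\ell$ derivatives vanish at $\pm\tau_1$. By Taylor's formula, $\varphi(u)\leq L(\tau_1-|u|)^\beta\leq L(\tau_1-|u|)$ on $\Theta$. Lemma \ref{lem:bias}, and Lemma \ref{lem:mom} with $p=2$, then give (M) with $\delta=1/n$.
\end{proof}

\section{Appendix}\label{sec:app}

As in \cite{DGT,CL}, we locate $\hte$ by comparing a quadratic drift with a Lipschitz perturbation. The triangle inequality replaces their use of Rice's formula. For the bias, we replace the expansion of the criterion by the classical principle that an equivariant estimator of a center of symmetry has a symmetric law, see \cite{HL}.

Fix $u\in\Theta$, and let $\|\cdot\|_p$ be the norm of $L^p(\bP_u)$. Sums over $k$ run over $1\leq k<n/2$. Put $f^\circ(t)=\sqrt2\sum_kf_k\cos(2\pi kt)$. By (A2) and the Cauchy--Schwarz inequality,
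\begin{equation}\label{tail}
\|f-f^\circ\|_\infty\leq Cn^{-3/2},\qquad\sum_kk|f_k|\leq C .
\end{equation}
Let $\chi(t)=\exp(2\pi\sqrt{-1}\,t)$. Orthogonality of the exponentials on the grid gives
\begin{equation}\label{Z}
Z_k:=\frac{\sqrt2}n\sum_{i=1}^n\chi(k(t_i-u))Y_i=f_k+n^{-1/2}\zeta_k+r_k,\qquad|r_k|\leq\sqrt2\,\|f-f^\circ\|_\infty,
\end{equation}
where the real and imaginary parts of the $\zeta_k$ are i.i.d.\ $\mathcal N(0,1)$. From the identity $2(\re z)^2=|z|^2+\re z^2$,
\[
4\Lambda(u+s)=\sum_kw_k|Z_k|^2+Q(s),\qquad Q(s)=\sum_kw_k\re\{Z_k^2\chi(-2ks)\}.
\]
Thus $\Delta$ maximizes $Q(s)$ subject to $|u+s|\leq\tau_1$.

\begin{proof}[Proof of Lemma \ref{lem:mom}]
Since $1/4+\tau_1<1/2$, there is $c>0$ such that $\rho(1-\cos4\pi s)\geq cs^2$ for $|s|\leq1/4+\tau_1$. Define
\[
T=\frac{4\pi}c\sum_kkw_k|Z_k^2-f_k^2| .
\]
For $s$ in that range, writing $Z_k^2=f_k^2+(Z_k^2-f_k^2)$ and keeping only the first harmonic in the drift, we get
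\begin{equation}\label{loc}
Q(s)-Q(0)\leq-\sum_kw_kf_k^2(1-\cos4\pi ks)+c|s|T\leq c|s|\,(T-|s|).
\end{equation}
As $Q(\Delta)\geq Q(0)$ and $|\Delta|\leq2\tau_1$, it follows that $|\Delta|\leq T$.

By \eqref{tail} and \eqref{Z}, $\|Z_k-f_k\|_{2p}\leq C\sqrt{p/n}$, so that
\[
\|Z_k^2-f_k^2\|_p\leq C\big(|f_k|\sqrt{p/n}+p/n\big).
\]
By (W), $\sum_kkw_k\leq\sum_{k\leq n^{1/5}}k+n^{-3/5}\sum_kk^4w_k\leq Cn^{2/5}$. Minkowski's inequality now yields, for $2\leq p\leq n^{1/5}$,
\begin{equation}\label{Tp}
\|\Delta\|_p\leq\|T\|_p\leq C\big(\sqrt{p/n}+pn^{-3/5}\big)\leq2C\sqrt{p/n},
\end{equation}
as claimed.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:bias}]
The total variation distance between $\mathcal N(m,I_n)$ and $\mathcal N(m',I_n)$ is at most the Euclidean distance between $m$ and $m'$. By \eqref{tail}, replacing $f$ with $f^\circ$ therefore moves the law of the data by at most $C/n$ in total variation. Since $|\Delta|\leq1/2$, it changes $\bE_u\Delta$ by at most $C/n$. The function $f^\circ$ also satisfies (A2), so we may assume that $f=f^\circ$, and then all $r_k$ vanish.

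Almost surely, $Q$ has a unique maximizer $S$ on its period $(-1/4,1/4]$. This follows from a standard convexity argument, found for example in \cite[Proposition 7]{BDL}. Given $(Z_k)_{k\geq2}$, the maximum of $Q$ is a finite convex function of $Z_1^2\in\dR^2$, and each maximizer $s$ provides the subgradient $\chi(2s)$. A convex function is differentiable Lebesgue almost everywhere, and $Z_1^2$ has a conditional density. So $\chi(2s)$, which determines $s$ modulo $1/2$, is almost surely unique.

Let $d=\tau_1-|u|$, which we may assume positive. By \eqref{loc}, $|S|\leq T$. On the event $\{T<d\}$, the point $u+S$ is therefore admissible and $|\Delta|<1/4$, so $\Delta=S$. Conjugating all the $Z_k$ preserves their joint law, leaves $T$ unchanged, and turns $Q(s)$ into $Q(-s)$. Hence $S\one\{T<d\}$ is centered, and by \eqref{Tp},
\[
|\bE_u\Delta|=\big|\bE_u(\Delta\one\{T\geq d\})\big|\leq\frac{\bE_uT^2}d\leq\frac C{nd}.\qedhere
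\]
\end{proof}

\end{document}
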